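\documentclass{llncs}
\usepackage{amsmath,amssymb}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\aout}{\mathtt{Out}}
\newcommand{\ft}{\preceq}
\newcommand{\eps}{\varepsilon}
\newcommand{\lag}{\mathrm{lag}}
\newcommand{\PSPACE}{\mathbf{PSPACE}}

\title{Comparing Semi-Markov Processes\\ up to a Tolerance per Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A state of a semi-Markov process is faster than another if it is at least as likely to output any given word within any given time. This relation is undecidable, even up to a constant multiplicative error.

We show that it can be decided up to an arbitrarily small tolerance \emph{per step}, in time and in probability. We need no time bound and no structural restriction, only timing distributions that can be effectively discretised. In general, neither accumulated tolerance can be made sublinear. For exponential distributions with rational rates, the tolerance in time can be dropped and the problem is $\PSPACE$-complete when the precision is given in unary. For these distributions we also decide the \emph{exact} relation for all but one relative clock speed in two cases: under a time bound, and when the slower process is unambiguous and both have the same untimed behaviour.

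The main tool is a theorem on vector-weighted automata: the set of average weights of the runs over any word is approximated by that of a word of singly exponential length.
\end{abstract}

\section{Introduction}

A semi-Markov process moves at random between finitely many states, waits a random time in each of them, and outputs a label at every move. A basic question about two such systems is whether one does the work of the other more quickly.

Relations of this kind go back to Moller and Tofts~\cite{MT91}. For stochastic systems, Baier et al.~\cite{BKHW05} studied simulations that compare delays state by state, and Pedersen et al.~\cite{PBLM18} measured the acceleration that one process needs in order to simulate another. A trace-based relation was introduced by Pedersen, Fijalkow, Bacci, Larsen and Mardare~\cite{PFBLM18}. Write $\P(s,w,t)$ for the probability of outputting the word $w$ from the state $s$ within time $t$. Then $s$ is \emph{faster than} $s'$ if $\P(s,w,t)\ge\P(s',w,t)$ for all $w$ and $t$.

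They proved that this relation is undecidable and cannot be approximated multiplicatively, and they gave an additive approximation algorithm under a time bound, for slow distributions.\footnote{They also state a $\mathbf{coNP}$ bound for unambiguous processes. We do not rely on it: the proof of their Lemma~5 replaces the duration of $n$ independent traversals of a loop by $n$ times the duration of one traversal.} An additive error $\eps$ ignores every word of probability below $\eps$, which usually means every long word. Even without time, exact comparison of probabilistic automata is undecidable already at linear ambiguity~\cite{DJLMPW18}.

In this paper we charge the error to each step. The \emph{lag} of $s$ behind $s'$ is the least $\eps$ such that
\begin{equation}\label{eq:lag}
\P(s,w,t+\eps|w|)\ \ge\ e^{-\eps|w|}\,\P(s',w,t)\qquad\text{for all $w$ and $t$.}
\end{equation}
For $\eps\ge 0$, this says that $s$ is faster, in the exact sense, than a copy of $s'$ whose delays are prolonged by $\eps$ and whose transition probabilities are multiplied by $e^{-\eps}$. The error is thus a perturbation of the model, in the spirit of robust verification~\cite{Fra99}, and the guarantee covers all words, however long or rare. Our results are as follows.
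\begin{itemize}
\item The lag can be computed to any precision for all semi-Markov processes whose timing distributions can be effectively discretised (Theorem~\ref{thm:main}). The shape of~\eqref{eq:lag} is optimal: undecidability returns if either occurrence of $\eps|w|$ is replaced by a sublinear function (Theorem~\ref{thm:sublinear}).
\item For exponential distributions with rational rates, no tolerance in time is needed, and the problem is $\PSPACE$-complete with $1/\eps$ in unary (Theorem~\ref{thm:exp}).
\item For the same distributions, let the clock of $s$ run $c$ times faster. For every rational $c$ except possibly one, we decide the exact relation under a time bound. We also do so without a time bound if $s'$ is unambiguous and has the same untimed behaviour as $s$ (Theorem~\ref{thm:speed}). The latter result fails when $s'$ may have two paths per word (Theorem~\ref{thm:twopaths}).
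\end{itemize}

One might hope to remove time by taking Laplace transforms, but this loses the relevant information. For $i=1,2,3$, let $q_i$ wait exactly $i$ time units and then loop on $a$ with probability $2^{i-3}$. After an instantaneous $a$, let $s$ move to $q_1$ or $q_3$ with equal probability, and let $s'$ move to $q_2$. On $a^{n+1}$ the transforms satisfy $\frac12(4^{-n}e^{-\theta n}+e^{-3\theta n})\ge 2^{-n}e^{-2\theta n}$ for every $\theta$. Yet by time $2n$, the state $s$ has output this word with probability $4^{-n}/2$, against $2^{-n}$ for $s'$. We therefore have to follow the whole set of trade-offs between time and probability, and this set is not convex.

Our main tool does this for automata with vector weights. For every word there is a word of singly exponential length whose runs have approximately the same set of average weights (Theorem~\ref{thm:short}). The closest earlier work is that of Colcombet and Daviaud~\cite{CD13}, who compare distance automata approximately in exponential space. From them we take the strategy of decomposing words along idempotent Boolean matrices and approximating long products of one idempotent type. They follow the minimum of a single weight and use Simon's factorisation forests~\cite{Sim90}, which have exponential height here. We follow sets of vectors, by means of discrepancy rounding and the Shapley--Folkman lemma. We also treat each regular class of matrices in a single step, so that a theorem of Jecker~\cite{Jec21} leaves only quadratically many steps. As a by-product, the joint spectral radius of tropical matrices can be approximated in polynomial space. This closes the gap between $\PSPACE$-hardness and exponential space left by Daviaud, Guillon and Merlet~\cite{DGM17}.

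\section{Definitions}

A \emph{timing distribution} is a Borel measure $\mu$ on $\R_{\ge0}$ of mass at most $1$. We identify it with the function $\mu(t)=\mu([0,t])$, which is $0$ for $t<0$, and write $\mu(\infty)$ for its mass. Convolution is written $*$.

\begin{definition}[Semi-Markov process~\cite{PFBLM18}]
A semi-Markov process $\M$ has a finite set $S$ of states and a finite set $\aout$ of labels. Each state $s$ has a subdistribution $\Delta(s)$ on $S\times\aout$ and a timing distribution $\rho(s)$. The timing distribution $\P(s,w)$ is the Dirac distribution at $0$ if $w$ is empty, and
\[
\P(s,aw)=\sum_{q\in S}\Delta(s)(q,a)\cdot\big(\rho(s)*\P(q,w)\big)\enspace.
\]
\end{definition}
We write $\P(s,w,t)$ for $\P(s,w)(t)$. A process is \emph{discrete} if every $\rho(s)$ has finite support. It is \emph{exponential} if every $\rho(s)$ is an exponential distribution with a rational rate. A state is \emph{unambiguous} if every state reachable from it, itself included, has at most one successor per label. Two states $s,s'$ have the \emph{same untimed behaviour} if $\P(s,w,\infty)=\P(s',w,\infty)$ for all $w$.

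\subsection*{Timed Comparisons}

For $\eps\in\R$, write $\mu\ft_\eps\nu$ if $\mu(t+\eps)\ge e^{-\eps}\nu(t)$ for all $t$, and $\mu\approx_\eps\nu$ if also $\nu\ft_\eps\mu$. Let $\lag(\mu,\nu)\in[-\infty,\infty]$ be the infimum of the $\eps$ with $\mu\ft_\eps\nu$. By right-continuity, it is attained when finite.

\begin{definition}[Profile and lag]
The \emph{profile} of a nonempty word $w$ from $s$ is the timing distribution $F_{s,w}(x)=\P(s,w,|w|x)^{1/|w|}$. The \emph{lag} of $s$ behind $s'$ is
\[
\Lambda(s,s')=\sup_{w\in\aout^+}\lag(F_{s,w},F_{s',w})\enspace.
\]
\end{definition}
Thus $\Lambda(s,s')\le\eps$ is equivalent to~\eqref{eq:lag}. In particular, $s$ is faster than $s'$, written $s\ft s'$, exactly when $\Lambda(s,s')\le0$. The \emph{$\eps$-faster-than problem} is to return YES if $s\ft s'$ and NO if $\Lambda(s,s')>\eps$. Either answer is allowed in between.

\begin{lemma}\label{lem:basic}
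\begin{enumerate}
\item If $\mu\ft_\eps\nu\ft_\eta\xi$, then $\mu\ft_{\eps+\eta}\xi$. Hence, if $\mu\approx_\eps\mu'$ and $\nu\approx_\eps\nu'$, then $\lag(\mu,\nu)\le\lag(\mu',\nu')+2\eps$.
\item If each $\rho(q)$ is replaced by some $\rho'(q)\approx_\eps\rho(q)$, the new profiles satisfy $F'_{s,w}\approx_\eps F_{s,w}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first item is immediate. Since $(\mu*\xi)(t)=\int\mu(t-x)\,\xi(\mathrm dx)$, the relation $\mu\ft_\eps\nu$ implies $\mu*\xi\ft_\eps\nu*\xi$. It is also preserved by non-negative linear combinations. Induction on $w$ gives $\P'(s,w)\approx_{\eps|w|}\P(s,w)$, which is the second item.\qed
\end{proof}

For exponential processes we use two more quantities. The first allows no tolerance in time:
\[
\kappa(s,s')=\sup\big\{F_{s',w}(x)/F_{s,w}(x)\ \big|\ w\in\aout^+,\ x>0,\ F_{s',w}(x)>0\big\}\in[0,\infty]\enspace.
\]
We have $s\ft s'$ exactly when $\kappa(s,s')\le1$. The second allows no tolerance in probability. Given a bound $b\in(0,\infty]$, say that the speed $c>0$ \emph{suffices for $w$} if $\P(s,w,ct)\ge\P(s',w,t)$ for all $t\le b$, and that it \emph{suffices} if this holds for all $w$. The \emph{critical speed} $\sigma_b(s,s')$ is the infimum of the speeds that suffice. Every greater speed suffices.

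\subsection*{Algorithmic Considerations}

Transition probabilities are rationals written in binary. Computing a quantity \emph{within $\eps$} includes reporting that it is $\infty$ or $-\infty$. Precisions are rationals in $(0,1]$.

\begin{definition}[Discretisable distributions]
An \emph{$\eps$-discretisation} of $\mu$ is a finitely supported $\nu\approx_\eps\mu$ with rational atoms and weights. A class of finitely described timing distributions is \emph{discretisable} if such a $\nu$ can be computed from $\mu$ and $\eps$.
\end{definition}

\begin{proposition}\label{prop:disc}
A class is discretisable if, for $t$ rational or infinite, one can compute $\mu(t)$ to any precision and decide whether $\mu(t)=0$.
\end{proposition}
\begin{proof}
We may assume $\mu\neq0$. Find $n$ with $\mu(n\eps)>e^{-\eps/2}\mu(\infty)$. For $0\le j\le n$, find a rational $m_j\in[e^{-\eps/2}\mu(j\eps),\mu(j\eps)]$. Taking running maxima makes the $m_j$ non-decreasing. For $t\ge0$, put $\nu(t)=m_{\min(n,\lfloor t/\eps\rfloor)}$. Then $\nu(t)\le\mu(t)\le e^{\eps}\nu(t+\eps)$.\qed
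\end{proof}
This covers the exponential, piecewise polynomial, uniform and Dirac distributions of~\cite{PFBLM18}, as well as phase-type distributions, all with rational parameters.

\section{Hardness Results}

We first determine what an algorithm can hope to achieve. The next theorem shows that each tolerance must grow linearly, even if the other is unlimited. It amplifies errors with a reset letter, as in~\cite{DGM17}.

\begin{theorem}\label{thm:sublinear}
Let $f(n)=o(n)$. In each of the following settings, no algorithm returns YES whenever $s\ft s'$ and NO whenever the stated condition holds.
\begin{enumerate}
\item All states use a fixed nonzero timing distribution $\mu$. The condition is that $\P(s,w,\infty)<e^{-f(|w|)}\P(s',w,t)$ for some $w,t$.
\item All states use Dirac distributions at natural numbers. The condition is that $\P(s,w,t+f(|w|))=0<\P(s',w,t)$ for some $w,t$.
\end{enumerate}
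\end{theorem}
\begin{proof}
In the first setting, $\P(s,w,t)=\pi(s,w)\,\mu^{*|w|}(t)$, where $\pi$ is the word probability in the underlying Markov process. It is undecidable whether $\pi(s,w)\ge\pi(s',w)$ for all $w$~\cite[Theorem~1]{PFBLM18}. Place $s$ and $s'$ in disjoint copies of the process and halve all probabilities. Let every state return, with probability $\frac12$ and a new label $\#$, to whichever of $s,s'$ lies in its copy. The probability of $w_1\#\cdots\#w_j$ is then the product of the old probabilities of the $w_i$, times a factor that depends only on the length. So positive instances remain positive. If $w$ is a counterexample, the ratio on $(w\#)^j$ decreases exponentially in $j$, and the condition holds for large $j$ and $t$.

For the second setting we use distance automata. These are finite automata $\A$ with weights in $\N$, and $\A(w)$ is the least weight of an accepting run, or $\infty$ if there is none. It is undecidable whether $\A(w)\le\B(w)$ for all $w$~\cite{Kro94}.

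Turn $\A$ into a process with a start state $s$ of delay $0$ and one state for each transition, whose delay is the weight of that transition. The process follows runs of $\A$, remembering the last transition taken. Whenever the run so far is accepting, it may output $\#$ and return to $s$. The least time needed to output $w\#$ is then $\A(w)$. Build $s'$ from $\B$ in the same way. On the side of $s$ only, add a state of delay $0$ that is entered from $s$, and loops, on every label except $\#$. Give all transitions on the side of $s$ the same probability $p>0$. On the other side, use positive probabilities that sum to at most $p$ in each state.

If $\A\le\B$, every path from $s'$ is matched by a path from $s$ with the same output and no greater duration. So $\P(s',w,t)>0$ implies $\P(s,w,t)\ge p^{|w|}\ge\P(s',w,t)$. If $\A(w)>\B(w)$, then $s'$ can output $(w\#)^j$ in time $j\B(w)$, while $s$ needs at least $j$ more units. The condition holds for large $j$.\qed
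\end{proof}

\begin{theorem}\label{thm:pspacehard}
Let all states use a fixed nonzero timing distribution. It is $\PSPACE$-hard to distinguish the case $s\ft s'$ from the case where $\P(s,w)=0\neq\P(s',w)$ for some $w$.
\end{theorem}
\begin{proof}
Apply the second construction above to two nondeterministic automata, with the fixed distribution in every state. The first case arises if the language of $\B$ is included in that of $\A$, and the second arises otherwise. Inclusion is $\PSPACE$-hard~\cite{MS72}.\qed
\end{proof}

Finally, the critical speed cannot be approximated in general.

\begin{theorem}\label{thm:twopaths}
Let $r>1$ be rational. Over exponential processes, no algorithm distinguishes $\sigma_\infty(s,s')\le1$ from $\sigma_\infty(s,s')\ge r$. This holds even if $s$ and $s'$ have the same untimed behaviour and every word labels at most two paths from $s'$.
\end{theorem}
\begin{proof}
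It is undecidable whether a probabilistic automaton $\A$ accepts every word with probability at least $\frac12$~\cite{Paz71}. Let $s$ and $s'$ output uniformly random labels from the alphabet of $\A$ extended by $\#$, at rate $1$. At the first $\#$ they enter a fast state of rate $r$ or a slow state of rate $1$, each of which outputs $\#$ forever. The state $s$ simulates $\A$ and enters the fast state if the run accepts, while $s'$ tosses a fair coin.

If every word is accepted with probability at least $\frac12$, then $s\ft s'$. Otherwise, let $w$ be accepted with probability $p<\frac12$. Let $c<r$ and choose $x$ with $1/r<x<1/c$. Condition on the output $w\#^n$ and let $n\to\infty$. By the law of large numbers, $s'$ finishes by time $xn$ with probability at least $\frac12-o(1)$, and $s$ finishes by time $cxn$ with probability at most $p+o(1)$. So $c$ does not suffice.\qed
\end{proof}

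\section{Short Words in Vector-Weighted Automata}

In this section we fix an automaton with $d$ states over a finite alphabet $\Gamma$. It has finitely many transitions, each carrying a letter and a weight in $[-1,1]^k$. Parallel transitions are allowed. The weight of a run is the sum of the weights of its transitions, and $\R^k$ has the maximum norm. Let $R(w)$ be the $d\times d$ matrix whose entry $(p,q)$ is the set of weights of the runs over $w$ from $p$ to $q$.

Matrices of finite subsets of $\R^k$ are scaled entrywise and multiplied by $(XY)_{pq}=\bigcup_r(X_{pr}+Y_{rq})$. The \emph{support} of $X$ is the Boolean matrix of its nonempty entries. Let $D(X,Y)$ be the largest Hausdorff distance between corresponding entries, where two empty sets are at distance $0$. It is infinite when the supports differ. We have $R(uv)=R(u)R(v)$, $\lambda(XY)=(\lambda X)(\lambda Y)$, and
\begin{equation}\label{eq:subadd}
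D(XY,X'Y')\le D(X,X')+D(Y,Y')\enspace.
\end{equation}

\begin{theorem}\label{thm:short}
For $0<\eps\le1$ there is an explicit $N$, depending only on $d,k,\eps$, with $\log N=O(d^4+kd^2\log(2d/\eps))$ and the following property. For every $w\in\Gamma^+$ there is $u\in\Gamma^+$ with $|u|\le N$ and
\[
D\Big(\tfrac1{|u|}R(u),\ \tfrac1{|w|}R(w)\Big)\le\eps\enspace.
\]
\end{theorem}

For the induction we need to shrink words by a prescribed factor. Call $w$ \emph{$(\eta,C)$-scalable} if for every $\lambda\in(0,1]$ there is a word $u$ with
\[
D\big(R(u),\lambda R(w)\big)\le\eta\lambda|w|+C\enspace.
\]
A letter is $(0,1)$-scalable. By~\eqref{eq:subadd}, the concatenation of an $(\eta,C)$-scalable word and an $(\eta,C')$-scalable word is $(\eta,C+C')$-scalable.

\begin{proposition}\label{prop:scalable}
For $0<\eta\le1$, every word is $(\eta,C)$-scalable, for an explicit $C\ge1$ with $\log C=O(d^4+kd^2\log(2d/\eta))$.
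\end{proposition}

We first derive the theorem from the proposition.

\begin{proof}[of Theorem~\ref{thm:short}]
Add an isolated state with a loop of weight $(1,0,\dots,0)$ on every letter, so that $R$ also records lengths. Take $\eta=\eps/8$, $N_0=C/\eta$ and $N=2N_0$. If $|w|\le N_0$, let $u=w$. Otherwise scale $w$ by $\lambda=N_0/|w|$. The error is at most $E=\eps N_0/4$, and the new state shows that $\big||u|-N_0\big|\le E$. If $x$ is a weight of $w$ and $\|x'-\lambda x\|\le E$, then $\big\|x'-\frac{|u|}{|w|}x\big\|\le2E$, because $\|x\|\le|w|$. It remains to divide by $|u|\ge3N_0/4$.\qed
\end{proof}

The proof of the proposition has a geometric part and an algebraic part. Let $\varphi(w)$ be the support of $R(w)$, so that $\varphi$ is a morphism into the monoid of the $m=2^{d^2}$ Boolean matrices. For a Boolean matrix $x$, let $[x]$ be the matrix with support $x$ whose nonempty entries are $\{0\}$. Then $[xy]=[x][y]$ and $D(R(w),[\varphi(w)])\le|w|$. We fix $\delta$ with $1/\delta$ a positive integer, and put $K=1+d(3/\delta)^k$.

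\subsection*{Thinning a Product}

We use the following form of the rounding lemma of B\'ar\'any and Grinberg~\cite{BG81}.

\begin{lemma}\label{lem:round}
Let $a_1,\dots,a_n\in[-\tau,\tau]^K$ and $\pi_1,\dots,\pi_n\in[0,1]$. There are $\chi_i\in\{0,1\}$ such that $\|\sum_{i\le j}(\chi_i-\pi_i)a_i\|\le K\tau$ for all $j$.
\end{lemma}
\begin{proof}
At stage $j$ we hold $\chi_1,\dots,\chi_j\in[0,1]$, at most $K$ of them fractional, with $\sum_{i\le j}(\chi_i-\pi_i)a_i=0$. Append $\chi_{j+1}=\pi_{j+1}$. If $K+1$ values are now fractional, their vectors are linearly dependent, and we move these values along a dependency until one reaches $0$ or $1$. At the end, round the remaining fractional values. Integer values never change, so the final values differ from those of stage $j$ in at most $K$ of the first $j$ places.\qed
\end{proof}

The next lemma says that, in a product of one idempotent type, deleting some of the small factors has the same effect as shrinking all of them.

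\begin{lemma}\label{lem:thin}
Let $e$ be an idempotent Boolean matrix. For $1\le i\le n$, let $X_i=[e]X_i[e]$ have support $e$ and contain only vectors of norm at most $\ell_i$. Let $0<\lambda\le\lambda_i$, where $\lambda_i\ell_i\le\tau$ whenever $\lambda_i>\lambda$. Put $V=\lambda\sum_i\ell_i$. Then there are $\xi_i\in\{0,\lambda_i\}$ with
\[
\sum_i\xi_i\ell_i\le V+K\tau\qquad\text{and}\qquad
D\Big(\prod_i\xi_iX_i,\ \prod_i\lambda X_i\Big)\le2\delta V+7dK\tau\enspace.
\]
\end{lemma}
\begin{proof}
Call $i$ \emph{small} if $\lambda_i>\lambda$, and put $\xi_i=\lambda$ for the other indices. For a state $q$ with $e_{qq}=1$, let $Z_{i,q}=(X_i)_{qq}$ and $h_{i,q}(\theta)=\max_{z\in Z_{i,q}}\langle\theta,z\rangle$. Let $\Theta$ be a $\delta$-net, for the $1$-norm, of the unit ball of that norm, with $|\Theta|\le(3/\delta)^k$.

Apply Lemma~\ref{lem:round} to the small indices, with $\pi_i=\lambda/\lambda_i$. The coordinates of $a_i$ are $\lambda_i\ell_i$ and all the numbers $\lambda_ih_{i,q}(\theta)$ for $\theta\in\Theta$. Put $\xi_i=\chi_i\lambda_i$. The first inequality follows at once.

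Let $I$ be an interval of indices and $V_I=\lambda\sum_{i\in I}\ell_i$. Both $\sum_{i\in I}(\xi_i-\lambda)\ell_i$ and $\sum_{i\in I}(\xi_i-\lambda)h_{i,q}(\theta)$, for $\theta\in\Theta$, are at most $2K\tau$ in absolute value. Since $h_{i,q}$ is $\ell_i$-Lipschitz, every $\theta$ with $\|\theta\|_1\le1$ satisfies
\[
\Big|\sum_{i\in I}(\xi_i-\lambda)h_{i,q}(\theta)\Big|\le2K\tau+\delta\sum_{i\in I}(\xi_i+\lambda)\ell_i\le2\delta V_I+4K\tau\enspace.
\]
The left side compares the support functions of $\sum\xi_iZ_{i,q}$ and $\sum\lambda Z_{i,q}$, both summed over the small $i\in I$. So the right side bounds the Hausdorff distance between their convex hulls.

By the Shapley--Folkman lemma~\cite{Sta69}, a point in the convex hull of a sum of subsets of $\R^k$ is a sum of points of their convex hulls, all but $k$ of which lie in the sets themselves. Our summands have diameter at most $2\tau$, so each of the two sums is within $2k\tau\le2K\tau$ of its convex hull. The indices that are not small add the same set to both sums. Hence the Hausdorff distance $d_H$ satisfies
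\begin{equation}\label{eq:interval}
d_H\Big(\sum_{i\in I}\xi_iZ_{i,q},\ \sum_{i\in I}\lambda Z_{i,q}\Big)\le2\delta V_I+6K\tau\enspace.
\end{equation}

An entry of $\prod_i\xi_iX_i$ is the union of the sets $\sum_i\xi_i(X_i)_{q_{i-1}q_i}$ over the paths $q_0,\dots,q_n$ in the graph of $e$ with the given ends. The same holds with $\lambda$ in place of $\xi_i$, so it is enough to compare the two sets of one path. Call step $i$ \emph{internal} if $e_{q_iq_{i-1}}=1$. As $e$ is transitive, the source of a non-internal step is never visited again. So there are fewer than $d$ such steps, and each contributes an error of at most $|\xi_i-\lambda|\ell_i\le\tau$.

The internal steps form at most $d$ intervals. If such an interval $I$ starts in the state $q$, all its states are related to $q$ by $e$ in both directions. The equation $X_i=[e]X_i[e]$ then gives $(X_i)_{q_{i-1}q_i}=Z_{i,q}$ for $i\in I$, so~\eqref{eq:interval} applies. The total error is at most $2\delta V+6dK\tau+d\tau$.\qed
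\end{proof}

\subsection*{Decomposing a Word}

For Boolean matrices, write $x\le y$ if $x=\alpha y\beta$ for some Boolean matrices $\alpha,\beta$. Write $x<y$ if moreover $y\not\le x$. The \emph{depth} of $x$ is the largest $h$ for which there are idempotents $e_1>\dots>e_h\ge x$. It is at least $1$, and if $x\le y$ then $x$ is at least as deep as $y$. Jecker~\cite[Theorem~2]{Jec21} proved that the longest strict chain of idempotent $d\times d$ Boolean matrices has
\[
H=(d^2+d+2)/2
\]
elements, so all depths are at most $H$.

\begin{lemma}\label{lem:algebra}
Let $g=xzy$, and let $e=g^\omega$ be idempotent, with $\omega\ge2$. If $z$ and $e$ have the same depth, then $ge=g$ and $z=zy\,g^{\omega-1}\,xz$.
\end{lemma}
\begin{proof}
Take a longest chain of idempotents $e_1>\dots>e_h\ge z$. We have $z\ge g\ge e$, and $e$ cannot extend the chain, so $e_h\le e$. Hence $z\le g$ and $g\le e$.

In a finite monoid, $v=\alpha v\beta$ implies $\alpha^nv=v=v\beta^n$ for some $n\ge1$: iterate the equation until $\alpha^n$ and $\beta^n$ are idempotent. Applied to $z=(\alpha x)z(y\beta)$, this gives $x',y'$ with $x'xz=z=zyy'$. Applied to $g=\alpha' g(g^{\omega-1}\beta')$, it shows that $g$ is a right multiple of $e$, so $g=eg=ge$. Finally,
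$zy\,g^{\omega-1}\,xz=x'g\,g^{\omega-1}\,gy'=x'gy'=z$.\qed
\end{proof}

Let $W_0$ consist of the empty word. For $h\ge1$, let $W_h$ be the set of words $w$ such that $\varphi(w)$ has depth at most $h$. It is closed under taking factors. Fix $h\ge1$. A \emph{piece} is a word of $W_h\setminus W_{h-1}$ that falls into $W_{h-1}$ when its last letter is removed. A \emph{cycle} is a nonempty concatenation $w$ of pieces such that the idempotent power of $\varphi(w)$ has depth $h$.

\begin{lemma}\label{lem:decompose}
Every $w\in W_h$ is a concatenation, in some order, of at most $m$ cycles, at most $m$ pieces and one word of $W_{h-1}$.
\end{lemma}
\begin{proof}
Repeatedly cutting off the shortest prefix outside $W_{h-1}$ gives $w=x_1\cdots x_nw'$, with pieces $x_i$ and $w'\in W_{h-1}$. Let $\pi_i=\varphi(x_1\cdots x_i)$. Start from $i=0$, jump to the last $j$ with $\pi_j=\pi_i$, advance by one piece if any is left, and repeat. This makes at most $m$ jumps.

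For a jump with $j>i$, let $e$ be the idempotent power of $\varphi(x_{i+1}\cdots x_j)$. Then $\pi_ie=\pi_i$, so $\varphi(w)\le e\le\varphi(x_j)$. Hence $e$ has depth $h$, and $x_{i+1}\cdots x_j$ is a cycle.\qed
\end{proof}

The pieces of a cycle may have many different supports. The point of the next proof is that, once we ignore the weights of a few short pieces, Lemma~\ref{lem:algebra} turns the cycle into a product of a single idempotent type.

\begin{lemma}\label{lem:cycle}
Suppose that all words of $W_{h-1}$ are $(\eta,C)$-scalable, with $\eta+6\delta\le1$. Put $\tau=4m(C+1)/\delta^2$. Then every cycle is $(\eta+6\delta,\,12dK\tau)$-scalable.
\end{lemma}
\begin{proof}
Let $G=m/\delta$. Pieces are $(\eta,C+1)$-scalable, so a concatenation of at most $4G$ pieces is $(\eta,\delta\tau)$-scalable. Let $w$ be a cycle with more pieces, and let $\lambda\in(0,1]$.

\emph{Reducing to one idempotent.} Divide the pieces into $n\ge2$ consecutive groups of $2G$, with fewer than $2G$ left over. Let $z_i$ be a shortest piece in the first half of group $i$. Then
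\[
w=y_0z_1y_1\cdots z_ny_n\qquad\text{and}\qquad\sum_i|z_i|\le|w|/G\le\delta|w|\enspace.
\]
Every $y_i$ has at most $4G$ pieces, and $\ell_i=|y_i|\ge G$ for $0<i<n$.

Let $g=\varphi(w)$, and let $e=g^\omega$ be idempotent, with $\omega\ge2$. Put
\[
\alpha_i=\varphi(z_iy_i\cdots z_ny_n)\,g^{\omega-1}\qquad\text{and}\qquad\beta_i=e\,\varphi(y_0z_1\cdots y_{i-1}z_i)\enspace.
\]
Lemma~\ref{lem:algebra} gives $\alpha_ie=\alpha_i$ and $\alpha_i\beta_i=\varphi(z_i)$. By definition, $e\beta_i=\beta_i$ and $\beta_i\varphi(y_i)\alpha_{i+1}=e$. So for $0<i<n$, the matrix $X_i=[\beta_i]R(y_i)[\alpha_{i+1}]$ has support $e$ and equals $[e]X_i[e]$. Replacing each $R(z_i)$ by $[\alpha_i][\beta_i]$ yields
\begin{equation}\label{eq:flat}
D\big(R(w),\ R(y_0)[\alpha_1]\,X_1\cdots X_{n-1}\,[\beta_n]R(y_n)\big)\le\delta|w|\enspace.
\end{equation}

\emph{Shrinking the factors.} The matrices $\alpha_i,\beta_i$ lie in the image of $\varphi$, so they are the images of words $\bar\alpha_i,\bar\beta_i$ of length less than $m$. For $0<i<n$, put
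\[
\lambda_i=\max\big(\lambda,\min(1,\tau/\ell_i)\big)\enspace.
\]
Then $\lambda_i\ell_i\ge\min(\ell_i,\tau)\ge G$, and $\lambda_i\ell_i\le\tau$ whenever $\lambda_i>\lambda$.

If $\lambda_i=1$, let $u_i=y_i$. Otherwise $\lambda_i\ell_i\ge\tau$, and we obtain $u_i$ by scaling $y_i$ by $\lambda_i$. In both cases $D(R(u_i),\lambda_iR(y_i))\le(\eta+\delta)\lambda_i\ell_i$. Since $m\le\delta\lambda_i\ell_i$, the word $v_i=\bar\beta_iu_i\bar\alpha_{i+1}$ satisfies
\begin{equation}\label{eq:factor}
D\big(R(v_i),\lambda_iX_i\big)\le(\eta+3\delta)\lambda_i\ell_i\enspace.
\end{equation}

\emph{Deleting factors.} Take the numbers $\xi_i$ that Lemma~\ref{lem:thin} gives for $X_1,\dots,X_{n-1}$, and let $V=\lambda\sum_{0<i<n}\ell_i$. Scale $y_0$ and $y_n$ by $\lambda$ to get $u_0$ and $u_n$, and put
\[
u=u_0\,\bar\alpha_1\,\Big(\prod_{i:\ \xi_i\neq0}v_i\Big)\,\bar\beta_n\,u_n\enspace.
\]
If $\xi_i=0$, then $\xi_iX_i=[e]$, which is absorbed by the factor on its left in $[\alpha_1]\prod_i\xi_iX_i$. So by~\eqref{eq:subadd}, the distance $D(R(u),\lambda R(w))$ is at most the sum of
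\begin{itemize}
\item $\delta\lambda|w|$, from~\eqref{eq:flat};
\item $2\delta V+7dK\tau$, from Lemma~\ref{lem:thin};
\item $(\eta+3\delta)(V+K\tau)$, from~\eqref{eq:factor} for the factors that are kept;
\item $\eta\lambda(|y_0|+|y_n|)+2\delta\tau+2m$, from $u_0$, $u_n$, $\bar\alpha_1$ and $\bar\beta_n$.
\end{itemize}
This sum is at most $(\eta+6\delta)\lambda|w|+12dK\tau$.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:scalable}]
Take $1/\delta=\lceil6H/\eta\rceil$ and $C_h=(52m^2dK/\delta^2)^h-1$. We show by induction on $h\le H$ that the words of $W_h$ are $(6h\delta,C_h)$-scalable. This is clear for $h=0$. For the inductive step, Lemmas~\ref{lem:decompose} and~\ref{lem:cycle} give the additive error $12mdK\tau+m(C_{h-1}+1)+C_{h-1}$, where $\tau=4m(C_{h-1}+1)/\delta^2$. This is at most $13mdK\tau-1=C_h$. Every word lies in $W_H$, and $\log C_H$ has the stated order.\qed
\end{proof}

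Before returning to processes, we record a consequence of the case $k=1$. The \emph{joint spectral radius} of a finite set of matrices over $(\mathbb Z\cup\{-\infty\},\max,+)$ is the infimum, over all nonempty products, of the largest entry divided by the number of factors. Approximating it is $\PSPACE$-hard and can be done in exponential space~\cite[Sect.~4.4]{DGM17}.

\begin{corollary}
This joint spectral radius can be computed within $\eps$ in polynomial space, with the entries and $\eps$ written in binary.
\end{corollary}
\begin{proof}
Let $B\ge1$ bound the absolute values of the finite entries. Divide the entries by $B$ and apply Theorem~\ref{thm:short} with precision $\eps/B$. It is then enough to minimise over products of at most $N$ factors, where $\log N$ is polynomial. Such a product can be guessed and evaluated factor by factor in polynomial space. Savitch's theorem and binary search finish the proof.\qed
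\end{proof}

\section{Approximation up to a Tolerance per Step}

Theorem~\ref{thm:short} concerns individual runs, whereas $\P(s,w,t)$ is a sum over runs. Reading words in long blocks makes the number of runs small enough that the largest term approximates the sum.

\begin{theorem}\label{thm:profile}
Let $\M$ be a discrete process with $d$ states, whose distributions have at most $J\ge1$ atoms in total. Let $B\ge1$ bound all atoms, and let every nonzero product $\Delta(p)(q,a)\,\rho(p)(\{\tau\})$ be at least $e^{-B}$. For $0<\eps\le1$ there is an explicit $N$, with $\log N=O(d^4+d^2\log(2dJB/\eps))$, such that every nonempty word $w$ has a nonempty word $u$ with $|u|\le N$ and
\[
F_{s,u}\approx_\eps F_{s,w}\qquad\text{for all states $s$.}
\]
\end{theorem}
\begin{proof}
Let $L=\lceil8(J+d)^2/\eps^2\rceil$, so that $\ln(d(2L)^J)\le(J+d)\sqrt{2L}\le\eps L/2$. Let $\Gamma$ be the set of words $v$ with $L\le|v|<2L$. We define an automaton over $\Gamma$ on the states of $\M$. Whenever $\M$ goes from $p$ to $q$ with output $v$, in time exactly $\tau$, with probability $e^{-z}>0$, we add a transition from $p$ to $q$ with letter $v$ and weight $(\tau,z,|v|)/(2LB)$. The numbers $\tau$ and $z$ lie in $[0,B|v|]$, so the weights lie in $[0,1]^3$.

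If $|w|<L$, take $u=w$. Otherwise $w$ is spelled by some $W\in\Gamma^+$. Each run over $W$ has a total $(\tau,z,|w|)/(2LB)$, and $\P(s,w,t)$ is the sum of $e^{-z}$ over the runs from $s$ with $\tau\le t$. The duration of a block is determined by how often each atom is used, so it takes at most $(2L)^J$ values. Hence the number of runs from $s$ is at most $(d(2L)^J)^{|W|}\le e^{\eps|w|/2}$.

Apply Theorem~\ref{thm:short} to $W$ with precision $\eta=\eps/(8B^2)$. This gives $U$, which spells a word $u$ of the required length. Every run over $W$ has a matching run over $U$ with the same ends, say with total $(\tau',z',|u|)/(2LB)$. As $\tau/|w|\le B$, we have
\[
\frac{|u|}{|U|}\,\Big|\frac{\tau'}{|u|}-\frac{\tau}{|w|}\Big|
\le\Big|\frac{\tau'}{|U|}-\frac{\tau}{|W|}\Big|+B\,\Big|\frac{|w|}{|W|}-\frac{|u|}{|U|}\Big|\le4LB^2\eta\enspace.
\]
Since $|u|\ge L|U|$, the numbers $\tau'/|u|$ and $\tau/|w|$ differ by at most $\eps/2$. The same holds for $z'/|u|$ and $z/|w|$.

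Suppose that $F_{s,w}(x)>0$. Among the runs from $s$ with $\tau\le x|w|$, the most probable one has $e^{-z/|w|}\ge e^{-\eps/2}F_{s,w}(x)$. Its matching run shows that $F_{s,u}(x+\eps)\ge e^{-\eps}F_{s,w}(x)$. The other direction is symmetric.\qed
\end{proof}

The short words are still too long to store, but they can be evaluated as they are guessed.

\begin{lemma}\label{lem:eval}
Let a discrete process with rational data and a bound $N$ be given in binary, and an integer $1/\delta$ in unary. In nondeterministic polynomial space, one can guess any nonempty word $u$ with $|u|\le N$ and compute $|u|$ together with finitely supported distributions $\nu_s$, whose weights are in floating point, such that
\[
\nu_s(t)\le\P(s,u,t)\le e^\delta\,\nu_s(e^\delta t)\qquad\text{for all $s$ and $t$.}
\]
\end{lemma}
\begin{proof}
Let $h=\lceil\log_2N\rceil+1$. Let $t_0$ and $T$ be the least and the greatest positive atom, or $1$ if there is none. Our grid consists of $0$ and the points $t_0(1+\delta/h)^j$, for $j\in\N$, up to $3NT$. It has polynomially many points.

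To each word we attach the matrix whose entry $(p,q)$ is the timing distribution of going from $p$ to $q$ with that output. These matrices multiply by convolution. Guess $|u|$ and evaluate the product along a balanced binary tree, guessing each letter when its leaf is reached. At every node, move each atom up to the nearest grid point, and compute the weights from below, losing a factor of at most $e^{\delta/(2N)}$. Let $\nu_s$ be the sum of row $s$ at the root, computed in the same way.

The tree has at most $h$ levels, so times grow by a factor of at most $e^\delta$. It has fewer than $2N$ nodes, so weights shrink by a factor of at most $e^\delta$. No subtraction occurs, so mantissas of polynomial length give the required accuracy. The exponents also have polynomial length, since a nonzero weight is at least $e^{-\delta}$ times a product of at most $2N$ input numbers. The recursion stores $O(h)$ matrices.\qed
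\end{proof}

We write $\hat F_{s,u}(x)=\nu_s(|u|x)^{1/|u|}$ for the computed profiles. We can now prove the main result.

\begin{theorem}\label{thm:main}
For every discretisable class of timing distributions, there is an algorithm that, given a process over this class, two states $s,s'$ and $\eps>0$, computes $\Lambda(s,s')$ within $\eps$. In particular, the $\eps$-faster-than problem is decidable.

Given $(\eps/7)$-discretisations whose atoms are at most $T$, the algorithm uses space polynomial in the size of the discretised process and in $(1+T)/\eps$. For Dirac, uniform and exponential distributions, with their rational parameters and $1/\eps$ written in unary, the $\eps$-faster-than problem is $\PSPACE$-complete.
\end{theorem}
\begin{proof}
Let $\eta=\eps/7$. Replace every timing distribution by an $\eta$-discretisation. By Lemma~\ref{lem:basic}, this changes $\Lambda$ by at most $2\eta$. Restrict the supremum to words of length at most the $N$ that Theorem~\ref{thm:profile} gives for precision $\eta$. This changes it by at most $2\eta$ again.

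Apply Lemma~\ref{lem:eval} with $1/\delta=\lceil2(1+T)/\eta\rceil$. A profile $F$ of the discrete process is constant beyond $T$, and $e^\delta x\le x+\eta$ for $0\le x\le T$. Hence $\hat F\approx_\eta F$, which costs another $2\eta$. The lag between the two computed profiles is
\[
\max_{x'}\ \min_{x}\ \max\big\{x-x',\ \ln\hat F_{s',u}(x')-\ln\hat F_{s,u}(x)\big\}\enspace,
\]
where $x'$ and $x$ range over the jump points of $\hat F_{s',u}$ and $\hat F_{s,u}$. We evaluate it within $\eta$. By Savitch's theorem, the maximum over all guesses can be found in polynomial space. Every step preserves infinite values.

For the three classes named, with unary parameters, Proposition~\ref{prop:disc} produces discretisations in polynomial time, with $T$ polynomially bounded. Hardness is Theorem~\ref{thm:pspacehard}.\qed
\end{proof}

\section{Exponential Semi-Markov Processes}

From now on the process is exponential, with least rate $r_-$ and greatest rate $r_+$. A path of probability $p$ that waits at rates $r_1,\dots,r_n$ contributes
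\begin{equation}\label{eq:simplex}
t^n\,p\,r_1\cdots r_n\int_{y_i\ge0,\ \sum y_i\le1}e^{-t(r_1y_1+\dots+r_ny_n)}\,\mathrm dy
\end{equation}
to $\P(s,w,t)$. So for every profile $F$ and $x>0$,
\begin{equation}\label{eq:regular}
F(x)/x\ \text{ is non-increasing}\quad\text{and}\quad e^{r_+x}F(x)/x\ \text{ is non-decreasing.}
\end{equation}
This lets us trade the tolerance in time for tolerance in probability.

\begin{theorem}\label{thm:exp}
Over exponential processes, $\ln\kappa(s,s')$ can be computed within $\eps$ in polynomial space, with the rates in binary and $1/\eps$ in unary. It is $\PSPACE$-complete to distinguish the case $s\ft s'$ from the case where $\P(s,w,t)<e^{-\eps|w|}\P(s',w,t)$ for some $w$ and $t$.
\end{theorem}
\begin{proof}
Hardness is Theorem~\ref{thm:pspacehard}. For the algorithm, rescale time so that $r_+=1$. Let $\eta\le\frac14$ be the reciprocal of an integer. All constants hidden in $O(\eta)$ below are absolute, so we can take $1/\eta=O(1/\eps)$.

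By~\eqref{eq:regular}, for $0<x\le\eta$ we have $F(\eta)/\eta\le F(x)/x\le e^\eta F(\eta)/\eta$. So restricting the supremum that defines $\kappa$ to $x\ge\eta$ changes $\ln\kappa$ by at most $\eta$.

We discretise each distribution $\mu$ on the points $t_j=\eta^2(1+\eta^2/2)^j$, continuing until $t_j\ge 4/(\eta^2r_-)$. The last point then has $\mu(t_j)\ge e^{-\eta^2/2}$. As the values $\nu(t_j)$ we take non-decreasing rationals in $[e^{-\eta^2/2}\mu(t_j),\mu(t_j)]$. Then $\nu(t)\le\mu(t)$ for all $t$. By concavity of $\mu$, we also have $\nu(t)\ge e^{-\eta^2}\mu(t)$ for $t\ge\eta^2$. So $\nu$ is an $\eta^2$-discretisation of polynomial size.

Theorem~\ref{thm:profile} and Lemma~\ref{lem:basic} now give $N$, with $\log N$ polynomial, such that every $w$ has a word $u$ with $|u|\le N$ and $F_{q,u}\approx_{3\eta^2}F_{q,w}$ for all states $q$ of the original process. For $x\ge\eta$, \eqref{eq:regular} gives $F(x+3\eta^2)\le(1+3\eta)F(x)$. So these profiles agree up to a factor $e^{O(\eta)}$ on $[\eta,\infty)$.

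Apply Lemma~\ref{lem:eval} to the discrete process, with $\delta=\eta$. For $x\ge\eta$,
\[
F_{q,u}(x)\ \ge\ \hat F_{q,u}(x)\ \ge\ e^{-\eta-\eta^2}F_{q,u}(e^{-\eta}x-\eta^2)\ \ge\ e^{-\eta-\eta^2}(e^{-\eta}-\eta)\,F_{q,u}(x)\enspace.
\]
Up to $O(\eta)$, the number $\ln\kappa$ is therefore the maximum of $\ln(\hat F_{s',u}(x)/\hat F_{s,u}(x))$ over $|u|\le N$ and $x\ge\eta$ with nonzero numerator. Only $x=\eta$ and the jump points need to be tried, and Savitch's theorem applies as before.\qed
\end{proof}

\begin{corollary}
There is an algorithm that decides $s\ft s'$ for all exponential processes with $\kappa(s,s')\neq1$. Fix the rates and the labelled graph, with $s$ and $s'$ in disjoint components. Then the transition probabilities with $\kappa(s,s')=1$ form a Lebesgue null set in the space of subdistributions.
\end{corollary}
\begin{proof}
Refine the approximation of $\ln\kappa$ until its sign is known. The function $\kappa$ is Borel, and multiplying all probabilities in the component of $s'$ by $c$ multiplies it by $c$. So each such ray has at most one point with $\kappa=1$, and Fubini's theorem applies.\qed
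\end{proof}

This corollary says little about processes that do the same work at different speeds. If $s$ and $s'$ have the same untimed behaviour and output anything at all, then $\kappa(s,s')\ge1$. The next theorem covers such processes, by varying only the clock.

\begin{theorem}\label{thm:speed}
Consider exponential processes in either of the following settings:
\begin{enumerate}
\item the time bound $b$ is a positive rational;
\item $b=\infty$, the state $s'$ is unambiguous, and $s,s'$ have the same untimed behaviour.
\end{enumerate}
There is an algorithm that, given a positive rational $c\neq\sigma_b(s,s')$, decides whether the speed $c$ suffices. Hence $\sigma_b(s,s')$ can be computed to any precision when it is finite.
\end{theorem}

In the first setting the exception is unavoidable: with equal rates and $c=1$, the question is the undecidable untimed problem. For the second setting we need to know that a change of speed gains an exponential factor in one of the two tails. Large deviations are used in a similar way in~\cite{AN09} to compare convolution powers.

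\begin{lemma}\label{lem:gain}
From a rational $\beta>1$ and $r_-,r_+$, one can compute a rational $\gamma\in(0,1]$ with the following property. Let $T$ be a sum of $n$ independent exponential variables with rates in $[r_-,r_+]$, where $e^{\gamma n}\ge2$. Then for every $t>0$,
\[
\Pr[T\le\beta^2t]\ge\tfrac12e^{\gamma n}\Pr[T\le t]\qquad\text{or}\qquad\Pr[T>t]\ge\tfrac12e^{\gamma n}\Pr[T>\beta^2t]\enspace.
\]
\end{lemma}
\begin{proof}
Let $t_0=\mathbb E[T]/\beta$. Chernoff's bound gives a computable $\gamma$ such that both $\Pr[T\le t_0]$ and $\Pr[T>\beta^2t_0]$ are at most $e^{-\gamma n}$. So both inequalities hold at $t_0$.

We use Pr\'ekopa's theorem that marginals of log-concave functions are log-concave~\cite{Pre73}. Write $T=\sum_ie^{Y_i}$. Each $Y_i$ has a log-concave density, and the set $\{(y,x)\mid\ln\sum_ie^{y_i}\le x\}$ is convex. So $\ln\Pr[T\le e^x]$ is concave in $x$. Also, $T$ has a log-concave density, so $\ln\Pr[T>t]$ is concave and decreasing in $t$. Hence $\ln\Pr[T>e^x]$ is concave in $x$ too.

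It follows that $\Pr[T\le\beta^2t]/\Pr[T\le t]$ is non-increasing in $t$, and that $\Pr[T>t]/\Pr[T>\beta^2t]$ is non-decreasing. So the first inequality holds for $t\le t_0$, and the second for $t\ge t_0$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:speed}]
It is decidable whether a rational speed suffices for a single word. Indeed, $\P(s,w,ct)-\P(s',w,t)$ is a rational polynomial in $t$ and $e^{-t/M}$ for some integer $M$, and quantified polynomial sign conditions in one variable and its exponential are decidable~\cite{AMW08}. So if $c<\sigma_b$, enumerating words finds a counterexample. In parallel we run a procedure that accepts only speeds that suffice, and that accepts every $c>\sigma_b$.

\medskip\noindent\emph{First setting.} For $|w|=n$, let $Q(s,w)$ be the sum of $p\,r_1\cdots r_n$ over the paths from $s$ with output $w$. By~\eqref{eq:simplex},
\[
e^{-r_+t}\,Q(s,w)\,t^n/n!\ \le\ \P(s,w,t)\ \le\ Q(s,w)\,t^n/n!\enspace.
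\]
Let $\kappa_0$ be the supremum of $(Q(s',w)/Q(s,w))^{1/|w|}$ over the nonempty words with $Q(s',w)>0$. Multiply the transition probabilities of each state of rate $r$ by $r/r_+$, and set all rates to $1$. Then $\kappa_0$ is the value of $\kappa$ in the resulting process, so Theorem~\ref{thm:exp} computes it.

Letting $t\to0$ shows that $\kappa_0\le\sigma_b$. So if $c>\sigma_b$, we eventually certify $\kappa_0\le c_0<c$ for some rational $c_0>0$. For $t\le b$ this gives
\[
\P(s,w,ct)\ \ge\ e^{-r_+cb}\,(c/c_0)^n\,\P(s',w,t)\enspace.
\]
Hence $c$ suffices for all words beyond a computable length, and we check the others one by one.

\medskip\noindent\emph{Second setting.} Let $d$ be the number of states and $p$ the least nonzero transition probability. We try all rationals $\beta>1$ in turn. Take $\gamma$ from Lemma~\ref{lem:gain}, put
\[
c_0=c/\beta^3,\qquad A=d\,\Big(\frac{\beta}{p(\beta-1)}\Big)^{d^2},
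\]
and take an integer $L\ge4\ln(2A)/\gamma$. We accept if both of the following tests succeed.
\begin{itemize}
\item[(a)] The speed $c_0$ suffices for all words of length at most $L+d^2$.
\item[(b)] Compare a copy of $s$, with its rates multiplied by $c/\beta^2$, to $s'$. The value of $\ln\kappa$, computed within $\gamma/4$, is at most $\gamma/4$.
\end{itemize}
If $c>\sigma_\infty$, both tests succeed for $\beta$ close to $1$. Conversely, suppose that they succeed. By (a), we only need to consider words $w$ of length $n\ge L$ with untimed probability $\pi>0$. Let $T$ be the duration of the unique path from $s'$ with output $w$, so that $\P(s',w,t)=\pi\Pr[T\le t]$. Write $\bar\P(q,v,t)=\P(q,v,\infty)-\P(q,v,t)$ for upper tails. Test (b) gives
\begin{equation}\label{eq:lower}
\P(s,w,ct)\ge e^{-\gamma n/2}\,\pi\Pr[T\le\beta^2t]\enspace.
\end{equation}
We claim that test (a) gives
\begin{equation}\label{eq:upper}
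\bar\P(s,w,ct)\le e^{\gamma n/2}\,\pi\Pr[T>\beta^2t]\enspace.
\end{equation}
Since $e^{\gamma n/2}\ge2$, Lemma~\ref{lem:gain} then shows that, for each $t$, either $\P(s,w,ct)\ge\pi\Pr[T\le t]$ or $\bar\P(s,w,ct)\le\pi\Pr[T>t]$. These two statements are equivalent, because $\P(s,w,\infty)=\pi$. So $c$ suffices for $w$.

It remains to prove~\eqref{eq:upper}. Cut $w$ into $j\le2n/L$ blocks $w_1,\dots,w_j$ of length at most $L$. On the path from $s'$, let block $i$ start in $q_i'$ and have probability $\pi_i$ and duration $T_i$. Group the paths from $s$ with output $w$ by the states $q_1,\dots,q_j$ in which they start the blocks. There are at most $d^j$ groups, and we fix a nonempty one.

The pair $(q_i,q_i')$ is reached from $(s,s')$ along a prefix of $w$. Erasing loops from this path of pairs gives a word $v_i$ of length less than $d^2$ that reaches the same pair. Let $G_i$ be distributed as the duration of $v_i$ from $s'$, independently of the other variables. Every rate occurring in $G_i$ also occurs in $T$. By (a) and the equality of untimed probabilities, for all real $t$,
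\[
p^{d^2}\,\bar\P(q_i,w_i,c_0t)\ \le\ \bar\P(s,v_iw_i,c_0t)\ \le\ \pi_i\Pr[T_i+G_i>t]\enspace.
\]
Inequalities between upper tails that hold for all real $t$ are preserved by convolution. As a measure, the contribution of the group to $\P(s,w)$ is at most $\P(q_1,w_1)*\dots*\P(q_j,w_j)$. So with $G=\sum_iG_i$, the group contributes at most $p^{-d^2j}\,\pi\Pr[T+G>t]$ to $\bar\P(s,w,c_0t)$.

Let $r$ be the least rate occurring in $T$. Then $\beta T$ has an independent exponential summand of rate $r/\beta$, so $\Pr[\beta T>t-x]\le e^{rx/\beta}\Pr[\beta T>t]$ for $x\ge0$. As $G$ is a sum of at most $d^2j$ exponential variables with rates at least $r$,
\[
\Pr[T+G>t]\ \le\ \mathbb E\big[e^{rG/\beta}\big]\Pr[\beta T>t]\ \le\ \Big(\frac{\beta}{\beta-1}\Big)^{d^2j}\Pr[\beta T>t]\enspace.
\]
Summing over the groups gives $\bar\P(s,w,c_0t)\le A^j\,\pi\Pr[\beta T>t]$. We have $A^j\le e^{\gamma n/2}$, and replacing $t$ by $\beta^3t$ yields~\eqref{eq:upper}.

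\medskip\noindent
Finally, running the algorithm on all positive rationals $c$ in parallel encloses a finite $\sigma_b$ in arbitrarily short intervals.\qed
\end{proof}

\section{Conclusion and Open Problems}

For discretisable timing distributions, the faster-than relation can be decided up to any positive tolerance per step, and in general no sublinear tolerance is enough. The reason is that, after normalisation, the trade-off between time and probability along any word is already displayed by a word of singly exponential length. For exponential processes this gives a $\PSPACE$-complete problem. It also gives exact answers away from the critical speed, in the two settings of Theorem~\ref{thm:speed}.

Our polynomial space bounds for processes need the precision in unary, and we do not know the complexity when it is given in binary. We have not determined the complexity of approximating the critical speed either. Finally, we have only treated generative processes. In the reactive model raised in~\cite{PFBLM18}, a scheduler may use arbitrarily small probabilities, while our bound on word lengths depends on the smallest transition probability. We leave open which kind of tolerance makes that comparison decidable.

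\end{document}
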